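# An unbalanced transport analysis of graph co-regularized transfer learning with a large orthogonality penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** Graph co-regularized transfer learning (GTL) factorizes two domains with a shared basis and penalizes non-orthogonal coefficients with a weight $\sigma$. Recent work studies whether its algorithms converge. In this paper, we ask which labels its minimizers assign. We consider $n$ samples of bounded norm, a fixed number of classes, a bounded example-graph term, and $\sigma\gg n$. First, the optimal value equals that of a Hellinger–Kantorovich barycenter problem, up to an explicit constant and $o(n)$. Second, for $\sigma\ll n^2$, every local minimizer that is no worse than the zero basis labels a domain by an asymptotically optimal transport onto its basis, provided that the coefficient columns of that domain are not too short. For a fixed basis, neither this proviso nor the upper limit on $\sigma$ can be dropped. Finally, for noiseless classes and no feature graph, we find the exact tolerance to label shift. Global minimizers are asymptotically correct for all source sizes if and only if the odds of any two classes with cosine $\rho$ change by a factor of at most $\rho^{-4}$.

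**Keywords** transfer learning, non-negative matrix factorization, orthogonality penalty, local minimizers, unbalanced optimal transport

## 1 Introduction

Transfer learning labels a target domain with the help of a related source domain. GTL [1] does this by non-negative matrix factorization (NMF). The two domains share a basis, and the largest coefficient of a sample determines its label. Yang et al. [2] proposed a modified multiplicative algorithm, named IGTL, to improve the convergence of GTL. A convergent algorithm is useful only if the minimizers carry good labels, and so we ask what these labels are.

For one domain, orthogonal NMF is a weighted spherical $k$-means problem [3]. For the underlying constraint $V\ge0$, $V^{\mathrm T}V=I$, exact penalty methods were developed in [4, 5], and a feasible method in [6]. Their convergence theorems give stationary points of the constrained problem. However, stationarity says little about labels. When a positive matrix is projected onto this constraint set, every partition into non-empty classes supports a stationary point.

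GTL has a feature that is absent for one domain. Its penalty normalizes the coefficients in each domain separately, although the basis is shared. Hence the length of a basis vector prescribes a class mass for both domains. We show that this leads to the Hellinger–Kantorovich (HK) distance of unbalanced optimal transport [7–9]. Quantization and barycenters for this distance were studied in [10, 11], and Wasserstein barycenters with few atoms were used for domain adaptation in [12]. Transport methods are known to suffer from label shift [13, 14]. To our knowledge, GTL has not been recognized as such a method. The contributions are as follows.

- For a large penalty, we identify the optimal value of GTL with that of an HK barycenter problem, with explicit errors (Theorem 1).
- We bound the transport suboptimality of every roughly orthonormal *local* minimizer of the coefficient problem (Theorem 2). The bound is small in a window of penalties with a sharp upper end, under a checkable condition on the column norms. That condition is automatic when a non-negative matrix is projected onto the above constraint set. For this problem, the result replaces stationarity by near-global optimality.
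- For noiseless classes, a large penalty and no feature graph, we obtain the exact label shift that is tolerated at all source sizes (Theorem 3). For two classes, equal domain sizes and penalties in the window, we also locate the shift at which the correct local minimizers disappear (Theorem 4).

## 2 GTL

Let $X_\pi\in\mathbb R_+^{m\times n_\pi}$, $\pi\in\{s,t\}$, be the source and target data, and let $2\le c\le n_\pi$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Matrix inequalities are entrywise. The model in [2] minimizes

$$J=\sum_\pi\Big(\|X_\pi-UV_\pi^{\mathrm T}\|^2+\frac\sigma2\|V_\pi^{\mathrm T}V_\pi-I\|^2+\lambda\,\mathrm{tr}(U^{\mathrm T}L^u_\pi U)+\gamma\,\mathrm{tr}(V_\pi^{\mathrm T}L^v_\pi V_\pi)\Big)\tag{1}$$

over $U\in\mathbb R_+^{m\times c}$ and $V_\pi\in\mathbb R_+^{n_\pi\times c}$, where $\sigma>0$ and $\lambda,\gamma\ge0$. Each Laplacian is a degree matrix minus a symmetric non-negative similarity matrix. We put

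$$E=\|X_s\|^2+\|X_t\|^2,\qquad \ell=\gamma\max_\pi\|L^v_\pi\|_2 .$$

A coefficient matrix $V$, with columns $v_j$, defines a partition $\mathcal C=(C_1,\dots,C_c)$. Sample $i$ belongs to a class $j$ that maximizes $v_{ij}$, with ties broken arbitrarily. Since $v_{ij}^2\le v_{ij}v_{ik}$ for $i\in C_k$, we have

$$\sum_{i\notin C_j}v_{ij}^2\le\sum_{k\ne j}(V^{\mathrm T}V)_{jk}.\tag{2}$$

To a non-negative matrix $X$ we attach the measure $\mu_X=\sum_i\|x_i\|^2\delta_{x_i/\|x_i\|}$ on the unit sphere, omitting zero columns. With $B=X^{\mathrm T}U$, the semi-coupling formula [8] reads

$$\mathrm{HK}^2(\mu_X,\mu_U)=\|X\|^2+\|U\|^2-2\max_{\theta,\phi}\sum_{i,j}b_{ij}\sqrt{\theta_{ij}\phi_{ij}},\tag{3}$$

where $\theta,\phi\ge0$, each row of $\theta$ sums to 1, and each column of $\phi$ sums to 1. This discrete form appears in [9, Remark 2.7] for the 2-sphere. It is the only property of HK that we use, and it may be taken as the definition.

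## 3 GTL as unbalanced transport

In this section, the constants in $O(\cdot)$ depend only on $c$. We call $P$ a *contraction* if $P\ge0$ and $\|P\|_2\le1$. For $B\in\mathbb R_+^{n\times c}$ with $n\ge c$, define

$$F(B)=\max_{P\text{ a contraction}}\langle B,P\rangle,\qquad \mathrm{val}(\mathcal C)=\sum_j\Big(\sum_{i\in C_j}b_{ij}^2\Big)^{1/2}.$$

The following lemma combines the Schur test with the vertex rounding used in scheduling [15].

**Lemma 1.** The maximum in (3) equals $F(B)$, and $\mathrm{val}(\mathcal C)\le F(B)$ for every partition. Moreover, some $V\ge0$ with $V^{\mathrm T}V=I$ satisfies $\langle B,V\rangle\ge F(B)-c^{3/2}\max b_{ij}$.

*Proof.* If $P_{ij}=\sqrt{\theta_{ij}\phi_{ij}}$, then
$$|y^{\mathrm T}Pz|\le\Big(\sum_{i,j}\theta_{ij}y_i^2\Big)^{1/2}\Big(\sum_{i,j}\phi_{ij}z_j^2\Big)^{1/2}=\|y\|\|z\|,$$
so $P$ is a contraction. Conversely, let $P$ be a contraction with positive entries, and put $h=\|P\|_2$. By the Perron–Frobenius theorem, there are positive vectors with $Pz=hy$ and $P^{\mathrm T}y=hz$. Then $\theta_{ij}=P_{ij}z_j/(hy_i)$ and $\phi_{ij}=P_{ij}y_i/(hz_j)$ are admissible, and $\sqrt{\theta_{ij}\phi_{ij}}\ge P_{ij}$. Such $P$ are dense among the contractions, which proves the first claim.

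Maximizing over $\phi$ gives $F(B)=\max_\theta\sum_j(\sum_i\theta_{ij}b_{ij}^2)^{1/2}$. Partitions correspond to 0–1 matrices $\theta$, which proves the second claim.

Finally, fix the $c$ inner sums at optimal values. The resulting polytope of matrices $\theta\ge0$ is defined by $n+c$ equations, so a vertex has at most $c$ fractional rows. Choose $c$ rows that include these, and give one of them to each class. Assign the other rows according to $\theta$. Each square root decreases by at most $\sqrt c\max b_{ij}$. Let $v_j$ be a non-negative unit vector supported on $C_j$ that maximizes $b_j^{\mathrm T}v_j$. Then $\langle B,V\rangle=\mathrm{val}(\mathcal C)$. ∎

Thus $2(F(B)-\mathrm{val}(\mathcal C))$ is the excess transport cost of sending every sample wholly to the basis vector of its class.

### 3.1 The optimal value

Put $H=I+\frac\lambda2(L^u_s+L^u_t)$ and $Z_\pi=H^{-1/2}X_\pi$. For $h=\|H\|_2$, the matrix $I-H/h$ is non-negative and has spectral norm below 1. The binomial series therefore gives $H^{-1/2}\ge0$, and so $Z_\pi\ge0$. The HK barycenter problem with at most $c$ atoms has the value

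$$\Gamma=\min_{W\in\mathbb R_+^{m\times c}}\sum_\pi\mathrm{HK}^2(\mu_{Z_\pi},\mu_W).$$

**Theorem 1.** If all samples have norm at most $\kappa$, then

$$-\frac{8E^2}{\sigma}\le\inf J-\Big(E-\sum_\pi\|Z_\pi\|^2\Big)-\Gamma\le3c^{3/2}\kappa\sqrt E+2c\ell .$$

*Proof.* Let $G(P_s,P_t)=\frac12\|Z_sP_s+Z_tP_t\|^2$, and let $G^*\le E$ be its maximum over contractions. We have
$$G=\max_{W\ge0}\sum_\pi\big(2\langle Z_\pi^{\mathrm T}W,P_\pi\rangle-\|W\|^2\big),$$
attained at $W=\frac12\sum_\pi Z_\pi P_\pi$. Exchanging the maxima and using Lemma 1 gives $G^*=\sum_\pi\|Z_\pi\|^2-\Gamma$. It remains to compare $\inf J$ with $E-G^*$.

For the lower bound, let $\varepsilon=\max_\pi\|V_\pi^{\mathrm T}V_\pi-I\|_2$, and suppose first that $\varepsilon\le1/2$. The terms of (1) that are quadratic in $U$ sum to at least $2(1-\varepsilon)\mathrm{tr}(U^{\mathrm T}HU)$. The matrices $P_\pi=V_\pi/\sqrt{1+\varepsilon}$ are contractions. Minimizing over all real $U$, we obtain

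$$J\ge E-\frac{1+\varepsilon}{1-\varepsilon}G(P_s,P_t)+\frac{\sigma\varepsilon^2}2\ge E-G(P_s,P_t)-4\varepsilon E+\frac{\sigma\varepsilon^2}2.\tag{4}$$

This is at least $E-G^*-8E^2/\sigma$. If $\varepsilon>1/2$, then $J\ge\sigma/8\ge E-8E^2/\sigma$.

For the upper bound, take an optimal $W$ as above, so that $\|W\|^2=G^*/2\le E/2$. Set $U=H^{-1/2}W\ge0$, and choose orthonormal $V_\pi$ by applying Lemma 1 to $Z_\pi^{\mathrm T}W$. The entries of this matrix are at most $\kappa\sqrt{E/2}$, and the example graphs contribute at most $2c\ell$. Hence $J\le E-G^*+4c^{3/2}\kappa\sqrt{E/2}+2c\ell$. ∎

### 3.2 Local minimizers

We now fix $U\ge0$ and one domain, and drop the index $\pi$. The coefficient problem is

$$\min_{V\ge0}f(V)=\|X-UV^{\mathrm T}\|^2+\frac\sigma2\|V^{\mathrm T}V-I\|^2+\gamma\,\mathrm{tr}(V^{\mathrm T}L^vV).\tag{5}$$

Put $B=X^{\mathrm T}U$ and $Q=U^{\mathrm T}U$, and define

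$$\beta=\max b_{ij}+2\ell,\qquad\tau=\beta+(\sigma\beta^2)^{1/3},$$
$$\alpha_j=\big(q_{jj}+\ell+\sigma(\|v_j\|^2-1)\big)_+^{1/2},\qquad\Delta=\max_{j\ne k}(q_{jk}-\alpha_j\alpha_k)_+ .$$

Note that $\Delta=0$ if $Q$ is diagonal. By the Cauchy–Schwarz inequality, $\Delta=0$ also holds if all columns of $V$ have norm at least 1.

**Theorem 2.** Let $V$ be a local minimizer of (5) with $\|V^{\mathrm T}V-I\|\le1/(2\sqrt c)$. Then its partition satisfies

$$0\le F(B)-\mathrm{val}(\mathcal C)=O\Big(\frac{(F(B)+\|Q\|)^2}{\sigma}+\tau+\Delta\Big).\tag{6}$$

The idea is to turn the second-order condition along a kernel direction into a dual certificate, as in the analysis of low-rank semidefinite programming [16]. Here the sign constraints allow such a direction only for two columns that share many rows. Columns that share few rows are controlled by the first-order condition instead, and this limits the size of $\sigma$.

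*Proof.* Define

$$S=V^{\mathrm T}V,\qquad M=Q+\ell I+\sigma(S-I),\qquad\tilde B=B+(\ell I-\gamma L^v)V.$$

The off-diagonal entries of $M$ are non-negative, and $\alpha_j^2=(M_{jj})_+$. The matrix $\ell I-\gamma L^v$ is non-negative, and its eigenvalues lie in $[0,\ell]$. Hence $B\le\tilde B$, $\|\tilde b_j-b_j\|\le2\ell$, and $\tilde b_{ij}\le\beta$. With $\varepsilon=\|S-I\|$, we also have

$$S_{jj}-\sum_{k\ne j}S_{jk}\ge1-\sqrt c\,\varepsilon\ge\frac12.\tag{7}$$

The gradient of $f$ is $2(VM-\tilde B)$. Therefore,

$$VM\ge\tilde B,\quad\text{with equality wherever }v_{ij}>0.\tag{8}$$

In particular, $(SM)_{jj}=v_j^{\mathrm T}\tilde b_j\ge0$. The coefficient of $h^2$ in $f(V+hD)$ is

$$\langle M,D^{\mathrm T}D\rangle-\mathrm{tr}\big(D^{\mathrm T}(\ell I-\gamma L^v)D\big)+\frac\sigma2\|V^{\mathrm T}D+D^{\mathrm T}V\|^2.\tag{9}$$

Let $I_{jk}=\{i:v_{ij}v_{ik}>0\}$, where $j=k$ is allowed.

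First, suppose that $|I_{jk}|>c$. There is a unit vector $\xi$ supported on $I_{jk}$ with $V^{\mathrm T}\xi=0$. Take $D=\xi w^{\mathrm T}$, where $w$ is supported on $\{j,k\}$. The points $V\pm hD$ are feasible for small $h$, and the last term of (9) vanishes. Hence $w^{\mathrm T}Mw\ge0$, which gives

$$|I_{jk}|>c\quad\Longrightarrow\quad M_{jj}\ge0\ \text{ and }\ M_{jk}\le\alpha_j\alpha_k.\tag{10}$$

Next, suppose that $j\ne k$ and $|I_{jk}|\le c$. Put $\nu=\max_l(-M_{ll})_+$. For $i\in I_{jk}$, the equalities in (8) give

$$M_{jk}v_{ik}\le\beta+\nu v_{ij},\qquad M_{jk}v_{ij}\le\beta+\nu v_{ik}.$$

Adding them yields $(M_{jk}-\nu)(v_{ij}+v_{ik})\le2\beta$, and so $(M_{jk}-\nu)_+^2v_{ij}v_{ik}\le\beta^2$. Summing over $I_{jk}$, we obtain

$$(M_{jk}-\nu)_+^2\,S_{jk}\le c\beta^2.\tag{11}$$

To bound $\nu$, suppose that $\nu=-M_{jj}>0$ for some $j$. By (10), $|I_{jj}|\le c$, so (11) applies to every $k\ne j$. From $(SM)_{jj}\ge0$ we get

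$$\nu S_{jj}\le\sum_{k\ne j}S_{jk}M_{jk}\le\sum_{k\ne j}\Big(\nu S_{jk}+\beta\sqrt{cS_{jk}}\Big).$$

Now (7) gives $\nu=O(\beta)$. For any pair covered by (11), the inequality $0\le\sigma S_{jk}\le M_{jk}$ implies $(\sigma S_{jk}-\nu)_+^3\le c\sigma\beta^2$, and thus $\sigma S_{jk}=O(\tau)$. Together with (10), this proves the key estimate

$$M_{jk}\le\max\{\alpha_j\alpha_k,\ q_{jk}+O(\tau)\}\qquad\text{for all }j\ne k.\tag{12}$$

Moreover, $S_{jj}M_{jj}\le v_j^{\mathrm T}\tilde b_j$ and $\|b_j\|\le F(B)$. Thus, with $K=F(B)+\|Q\|+\tau$, we have successively

$$\|\alpha\|^2=O(K),\qquad\|M\|=O(K),\qquad\varepsilon=\|M-Q-\ell I\|/\sigma=O(K/\sigma).\tag{13}$$

We now compare both $F(B)$ and $\mathrm{val}(\mathcal C)$ with $\|\alpha\|^2$. By (12), $M\le\alpha\alpha^{\mathrm T}+O(\tau+\Delta)\mathbf 1\mathbf 1^{\mathrm T}$. For every contraction $P$, (8) gives

$$\langle B,P\rangle\le\langle VM,P\rangle\le(V\alpha)^{\mathrm T}P\alpha+O(\tau+\Delta)\le(1+\varepsilon)\|\alpha\|^2+O(\tau+\Delta).$$

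On the other hand, (8) and $\tilde B\ge0$ give $\tilde b_{ij}\ge\alpha_j^2v_{ij}$ for all $i,j$. By (2) and (7), $\sum_{i\in C_j}v_{ij}^2\ge1-\sqrt c\,\varepsilon$. Hence

$$\mathrm{val}(\mathcal C)\ge(1-\sqrt c\,\varepsilon)\|\alpha\|^2-2c\ell .$$

Subtracting and using (13), we find $F(B)-\mathrm{val}(\mathcal C)=O(K^2/\sigma+\tau+\Delta)$. This is (6) if $\tau\le F(B)$, and otherwise (6) is trivial. ∎

**Corollary 1.** Let $n=n_s+n_t$. Suppose that all samples have norm at most 1, $\ell\le\sqrt n$, and $\sigma\ge8c(n+2c\ell)$. Then, at every local minimizer of (1) with $J\le E+2c\ell$, each domain satisfies

$$F(B)-\mathrm{val}(\mathcal C)=O\big(n^2/\sigma+(\sigma n)^{1/3}+\Delta\big).$$

*Proof.* We have $\|S-I\|^2\le2J/\sigma\le1/(4c)$. Also $\|UV^{\mathrm T}\|\le\|X\|+\sqrt J$, so $\|U\|=O(\sqrt n)$. Therefore $F(B)+\|Q\|=O(n)$ and $\beta=O(\sqrt n)$, and Theorem 2 applies. ∎

The condition on $J$ holds at every point that is no worse than $U=0$ with orthonormal coefficients. When $\Delta=0$, the error is $o(n)$ throughout $n\ll\sigma\ll n^2$, and it is $O(n^{3/4})$ at $\sigma=n^{5/4}$.

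For $U=I$ and $\gamma=0$, problem (5) is the penalized projection of $B\ge0$ onto $\{V\ge0:V^{\mathrm T}V=I\}$. The exact projection maximizes val over partitions into non-empty classes, and here $\Delta=0$ always. Thus, if $1\le F(B)\ll\sigma\ll F(B)^3/\beta^2$, every local minimizer covered by Theorem 2 attains a fraction $1-o(1)$ of the optimal val.

## 4 Analysis on synthetic datasets

### 4.1 Sharpness of Theorem 2

Both examples have $c=2$, $\gamma=0$, $2N$ samples, and $M=\begin{pmatrix}1&4\\4&1\end{pmatrix}$.

**A penalty that is too large.** Let $U=I$, $X=B^{\mathrm T}$, $\sigma=48N$, $p=N^{-1/2}$, and $y=\sqrt{(1-p^2/144)/N}$. The rows are as follows.

| Number of rows | Row of $V$ | Row of $B$ |
|---|---|---|
| $N-1$ | $(p,0)$ | $(p,3p)$ |
| $1$ | $(p,p/12)$ | $(4p/3,49p/12)$ |
| $N$ | $(0,y)$ | $(3y,y)$ |

Condition (8) holds, with strict inequality at all zero entries. Let $D$ vanish at these entries, and let $(d_1,d_2)$ be its middle row. Then (9) is at least the sum of the squares of the other entries of $D$, plus

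$$d_1^2+d_2^2+8d_1d_2+48(d_2+d_1/12)^2=\tfrac43d_1^2+16d_1d_2+49d_2^2 .$$

This form is positive definite, since $\frac43\cdot49>64$. Hence $V$ is a strict local minimizer, and $\Delta=0$. As $N\to\infty$, we have $\mathrm{val}(\mathcal C)\to2$, whereas exchanging the two labels gives the limit 6.

Here $F(B)=\Theta(1)$ and $\sigma\beta^2$ is constant. The window therefore cannot be extended to all $\sigma=O(F(B)^3/\beta^2)$. Multiplying $X$ and $U$ by $\sqrt N$, and $\sigma$ by $N$, gives the same example with samples of norm $\Theta(1)$ and $\sigma=48N^2$.

**Columns that are too short.** Let $\sigma\ge28$, $Np^2=1-7/\sigma$, $u_1=(2,0,2)^{\mathrm T}$, and $u_2=(0,2,2)^{\mathrm T}$. Take $N$ samples $\frac p2(1,3,0)^{\mathrm T}$ with coefficient row $(p,0)$, and $N$ samples $\frac p2(3,1,0)^{\mathrm T}$ with row $(0,p)$. The rows of $B$ are $(p,3p)$ and $(3p,p)$.

Again (8) holds and is strict at the zero entries, and (9) is at least $\|D\|^2$ when $D$ vanishes there. So $V$ is a strict local minimizer, although exchanging the labels triples val. For $\sigma=\sqrt N\to\infty$, all terms on the right of (6) except $\Delta=3$ tend to zero. Thus $\Delta$ cannot be omitted.

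### 4.2 Label shift

#### 4.2.1 *Description of datasets*

Fix distinct unit vectors $a_1,\dots,a_c\in\mathbb R^m_+$ with cosines $\rho_{jk}=a_j^{\mathrm T}a_k$, and fix positive integers $w_{\pi j}$. Class $j$ of domain $\pi$ consists of $Nw_{\pi j}$ copies of $a_j$. The domains differ only in their class sizes, and a nearest-neighbor classifier trained on the source makes no error. We assume

$$\lambda=0,\qquad N\to\infty,\qquad\sigma/N\to\infty,\qquad\ell=O(\sqrt N).$$

The *error count* is the number of mislabeled samples in both domains, under the best common matching of columns to classes. *Near-minimizers* are sequences with $J\le\inf J+o(N)$.

Let $Y_\pi$ be the class indicator matrix with columns normalized to unit length. Define

$$d_{\pi j}=\sqrt{w_{\pi j}},\qquad r_j=\frac{d_{sj}+d_{tj}}2,\qquad\eta_{\pi jk}=\rho_{jk}^2\,\frac{d_{\pi j}\,r_k}{d_{\pi k}\,r_j},\qquad\eta=\max_{\pi,\,j\ne k}\eta_{\pi jk}.$$

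#### 4.2.2 *Results*

**Theorem 3.** Consider the setting of Subsection 4.2.1.

(i) Near-minimizers have error count $o(N)$ if

$$\rho_{jk}^4\,w_{sj}w_{tk}\le w_{sk}w_{tj}\qquad\text{for all }j\ne k.\tag{14}$$

(ii) If $\eta>1$, every sequence of near-minimizers has error count $\Omega(N)$.

(iii) Condition (14) is necessary and sufficient for the conclusion of (i) to hold whenever the source class sizes are multiplied by a fixed positive integer.

*Proof.* Write $X_\pi=\sqrt NA\Lambda_\pi Y_\pi^{\mathrm T}$, where $A=[a_1,\dots,a_c]$ and $\Lambda_\pi=\mathrm{diag}(d_\pi)$. Then

$$G(P_s,P_t)=Ng(T_s,T_t),\qquad T_\pi=Y_\pi^{\mathrm T}P_\pi,\qquad g=\tfrac12\|A\Lambda_sT_s+A\Lambda_tT_t\|^2 .$$

As $P_\pi$ ranges over the contractions, $T_\pi$ ranges over all $c\times c$ contractions. Hence $G^*=N\max g$.

Whenever $J=O(N)$, we have $V_\pi^{\mathrm T}V_\pi\to I$. With $P_\pi$ as in (4), it follows that

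$$J\ge E-Ng(T_s,T_t)-o(N).\tag{15}$$

By Theorem 1, near-minimizers therefore satisfy $g(T_s,T_t)\to\max g$. We also use the following bound, valid for any permutation matrix $R$:

$$\|P_\pi-Y_\pi R\|^2\le2c-2\langle T_\pi,R\rangle.\tag{16}$$

(i) We show that the maximizers of $g$ are exactly the pairs $(R,R)$. Let $\rho=\max_{j\ne k}\rho_{jk}<1$. In either domain,

$$\|A\Lambda T\|^2\le(1-\rho)\sum_jd_j^2(TT^{\mathrm T})_{jj}+\rho\|T^{\mathrm T}d\|^2\le\|d\|^2.$$

Equality forces all rows of the contraction $T$ to have unit norm. Then $T$ is orthogonal and non-negative, so it is a permutation matrix.

Put $z_j=\sqrt{d_{sj}d_{tj}}$. Condition (14) says that $\rho_{jk}d_{sj}d_{tk}\le z_jz_k$. Hence

$$\langle A\Lambda_sT_s,A\Lambda_tT_t\rangle=\sum_{j,k}\rho_{jk}d_{sj}d_{tk}(T_sT_t^{\mathrm T})_{jk}\le z^{\mathrm T}T_sT_t^{\mathrm T}z\le\|z\|^2.$$

All these bounds are attained at $(R,R)$, and so they are attained at every maximizer. There $T_sT_t^{\mathrm T}$ represents a permutation $\varphi$ with $\rho_{j\varphi(j)}d_{sj}d_{t\varphi(j)}=z_jz_{\varphi(j)}$ for all $j$. Multiplying over $j$ gives $\prod_j\rho_{j\varphi(j)}=1$, so $\varphi$ is the identity.

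By compactness and (16), $\|V_\pi-Y_\pi R_N\|\to0$ in both domains for suitable permutation matrices $R_N$. A mislabeled sample of class $j$ contributes at least $1/(2Nw_{\pi j})$ to the square of this norm. This proves (i).

(ii) At $(I,I)$, we have

$$\frac{\partial g}{\partial(T_\pi)_{jk}}=2\rho_{jk}d_{\pi j}r_k.\tag{17}$$

Suppose that $\eta_{\pi jk}>1$, and put $\zeta=\rho_{jk}d_{\pi j}/d_{\pi k}$. For small $h>0$, replace the block of $T_\pi=I$ with indices $j,k$ by

$$\begin{pmatrix}\sqrt{1-h}&h\zeta\\0&\sqrt{1-h\zeta^2}\end{pmatrix}.$$

This block has entries $\sqrt{\theta\phi}$, where $\theta$ has rows $(1-h,h)$ and $(0,1)$, and $\phi$ has columns $(1,0)$ and $(h\zeta^2,1-h\zeta^2)$. So it is a contraction. By (17), the derivative of $g$ at $h=0$ is $d_{\pi j}r_j(\eta_{\pi jk}-1)>0$. Thus $\max g>g(I,I)$.

Suppose that the error count is $o(N)$ along a subsequence, and order the columns accordingly. For any $j\ne k$, split the inner product of $v_k$ with the $j$th column of $Y_\pi$ into the rows inside and outside $C_k$. The first part tends to zero because it involves only mislabeled samples. The second part tends to zero by (2). Hence all off-diagonal entries of $T_\pi$ tend to zero. The diagonal entries are at most 1, and $g$ is non-decreasing in each entry. So $g(T_s,T_t)\le g(I,I)+o(1)$, a contradiction.

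(iii) Condition (14) is unchanged when $w_s$ is multiplied by an integer. If it fails for $(j,k)$, then $\eta_{tkj}$ tends to $\rho_{jk}^2\sqrt{w_{sj}w_{tk}/(w_{sk}w_{tj})}>1$ as the multiplier grows, and (ii) applies. ∎

One might hope that a good initialization avoids these errors by leading to a correct local minimizer. Estimate (12) shows that there may be none.

**Theorem 4.** Consider the setting of Subsection 4.2.1.

(i) If $\eta<1$, then for large $N$ there are local minimizers of (1) with $\|V_\pi-Y_\pi\|\to0$ in both domains.

(ii) Suppose that $\sigma=o(N^2)$, and that $\eta_{\pi jk}>1$ for some $j\ne k$ and some domain $\pi$ in which class $j$ is strictly larger than in the other domain. Then no such local minimizers exist, even along a subsequence.

*Proof.* For a given domain, put $e_j=\sqrt{d_{\pi j}r_j}$. Then $\rho_{jk}d_{\pi j}r_k=\sqrt{\eta_{\pi jk}}\,e_je_k$.

(i) For a contraction $T$, the inequality $e^{\mathrm T}Te\le\|e\|^2$ gives

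$$\sum_{j\ne k}e_je_kT_{jk}\le\psi:=\sum_je_j^2(1-T_{jj}).$$

Thus $\|T-I\|=O(\psi)$. By (17), the linear part of the change in $g$ due to this domain is at most $-2(1-\sqrt\eta)\psi$. Hence $(I,I)$ is a strict local maximizer of $g$. Choose $\delta\in(0,1/2)$ such that it is the only maximizer among contractions with $\|T_\pi-I\|\le2\delta$.

Minimize $J$ under the additional constraints $\|V_\pi-Y_\pi\|\le\delta$. The minimum exists, because the singular values of $V_\pi$ are at least $1/2$ and so $J$ is coercive in $U$. Comparison with $U=\sqrt NA\,\mathrm{diag}(r)$ and $V_\pi=Y_\pi$ shows that it is at most $E-Ng(I,I)+2c\ell$. By (15), $T_\pi\to I$, and (16) gives $\|V_\pi-Y_\pi\|\to0$. The additional constraints are therefore inactive for large $N$.

(ii) Suppose that such local minimizers exist. The problem in $U$ is a convex quadratic, and $V_\pi^{\mathrm T}V_\pi\to I$. Hence $U/\sqrt N\to A\,\mathrm{diag}(r)$.

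Apply the proof of Theorem 2 to domain $\pi$. We have $\beta=O(\sqrt N)$ and $\tau=o(N)$, and (13) gives $\|M\|=O(N)$. So $SM=M+o(N)$. By (8), $SM\ge V^{\mathrm T}\tilde B$, with equality on the diagonal. Since $(V^{\mathrm T}\tilde B)_{ll'}/N\to\rho_{ll'}d_{\pi l}r_{l'}$ for all $l,l'$, we obtain

$$\alpha_j\alpha_k/N\to e_je_k,\qquad q_{jk}/N\to\rho_{jk}r_jr_k,\qquad\liminf M_{jk}/N\ge\rho_{jk}d_{\pi j}r_k .$$

The last quantity exceeds $e_je_k$ because $\eta_{\pi jk}>1$. It exceeds $\rho_{jk}r_jr_k$ because $d_{\pi j}>r_j$ and $\rho_{jk}>0$. This contradicts (12). ∎

For two classes and equal domain sizes, the size condition in (ii) is automatic. Indeed, $\eta_{\pi jk}>1$ implies $d_{\pi j}/r_j>d_{\pi k}/r_k$, so $j$ is the class that is larger in domain $\pi$. In this case, $\eta=1$ is the exact threshold for $N\ll\sigma\ll N^2$.

For example, let $w_s=(9,1)$ and $w_t=(1,9)$, so that $\eta=3\rho_{12}^2$. For $\rho_{12}\le1/3$, near-minimizers are asymptotically correct. Correct local minimizers exist for $\rho_{12}<1/\sqrt3$. For $\rho_{12}>1/\sqrt3$, they disappear, and near-minimizers mislabel a positive fraction of the samples.

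## 5 Conclusion

With a large orthogonality penalty, the shared basis turns GTL into an unbalanced transport method. This describes its optimal value and, in the window and under the conditions of Theorem 2, the labels of its local minimizers. It also shows that a change of class proportions alone can cause negative transfer on noiseless data.

Our results have three limits. Theorem 2 certifies the labels for the given basis, and we claim neither that this basis is globally optimal nor that IGTL reaches a local minimizer. For prescribed domain sizes, the global minimizers remain undetermined when (14) fails and $\eta\le1$. Finally, penalties of the order of $E$ or smaller, such as $\sigma=100$ with several hundred unit-norm samples, are not covered.
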